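# Majority Vote is Fault Tolerant Because a Sign Bit at Most Triples the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

In signSGD with majority vote, each worker reports one bit per gradient component and the server follows the majority. Bernstein, Zhao, Azizzadenesheli and Anandkumar (2019) proved that, under unimodal symmetric noise, this method converges with a $1/\sqrt M$ noise reduction over $M$ workers, even when any minority of them are blind adversaries. We give a simpler, self-contained proof. A sign bit, multiplied by a suitable positive constant, is an unbiased gradient estimate with at most three times the original variance. Once the noise is written as a mixture of uniform distributions, this follows because a harmonic mean is at most a root mean square. The vote is unaffected by the constant, so it can be analysed like an average. The proof uses no tail inequality, no split into signal-to-noise regimes and no reduction to a worst-case adversary. We recover the theorem in full, with leading constant 3 in place of 4, and also reprove the same paper's mini-batch theorem.

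## 1 Introduction

When many machines train one model, their messages are expensive and some may be corrupted. Algorithm 1 addresses both problems by giving each machine a single vote on each gradient component.

> **Algorithm 1: signSGD with majority vote** (Bernstein et al., 2018).
>
> **Input:** initial point $x_0\in\mathbb R^d$, learning rate $\eta$, mini-batch size $n$, and $M$ workers.
>
> For $k=0,\dots,K-1$:
> 1. Worker $m$ averages $n$ fresh stochastic gradients at $x_k$ to get $\tilde g_k^{(m)}$, and sends $\operatorname{sign}(\tilde g_k^{(m)})$.
> 2. The server adds the messages to get the tally $V_k$, and returns $\operatorname{sign}(V_k)$.
> 3. All workers set $x_{k+1}=x_k-\eta\operatorname{sign}(V_k)$.
>
> Signs are taken component-wise, with $\operatorname{sign}(0)=0$.

The main theorem of Bernstein et al. (2019), their Theorem 2, gives a non-convex convergence rate for this algorithm when a fraction $\alpha$ of the workers tamper with their gradients. A replacement proof should preserve four features:

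- **D1** every fraction $\alpha<\frac12$ is tolerated;
- **D2** every blind multiplicative attack is covered;
- **D3** the noise term scales as $1/((1-2\alpha)\sqrt M)$;
- **D4** the assumptions and hyperparameters are unchanged, and the constant is no worse.

The original proof estimates the probability that the vote is wrong. It first shows that inverting every sign is the worst attack. It then writes the tally as a sum of two binomials, applies Cantelli's inequality and relaxes the result. Finally, it bounds the binomial parameter by Gauss' inequality, whose two regimes need separate calculations.

We obtain **D1–4** without estimating that probability. One lemma shows that a rescaled sign bit is unbiased and has small variance. One pointwise inequality then converts the variance of the tally into expected progress. No published result is used beyond Jensen's inequality.

## 2 Related Work

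**Analyses of majority vote:** the argument through Gauss' and Cantelli's inequalities is due to Bernstein et al. (2018), and Bernstein et al. (2019) extended it to adversaries. An intermediate inequality in that argument is equivalent to our Lemma 1 with constant 4. Mengoli et al. (2025) isolate this inequality as a lemma, again deriving it from the two cases of Gauss' bound. Safaryan & Richtárik (2021) give a bound without cases, which in the notation of Lemma 1 reads $w\le|g|+\sqrt3\sigma$ for $n=1$. It leaves a variance term that grows with $|g|$, and their analysis of the vote concerns honest workers. To our knowledge, the direct proof of Lemma 1 and the resulting proof of fault tolerance are new. We keep the standard descent argument. Our pointwise inequality (5) is a one-sided form of the Markov step in the single-worker analysis of Bernstein et al. (2018).

**Stronger adversaries:** Akoun & Meyer (2022) and Mengoli et al. (2025) apply the binomial and Cantelli argument to omniscient adversaries, under a condition linking $\alpha$ to the accuracy of honest workers. Paz et al. (2026) handle arbitrary adversaries for every $\alpha<\frac12$ by a short deterministic lemma, with no assumption on the shape of the noise. That lemma bounds the error of the vote by a multiple of the average honest error, so it does not give **D3**.

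**Dithering:** adding uniform noise before a quantiser is a classical way to remove its bias (Schuchman, 1964). Deliberate randomisation is used for gradient compression by Alistarh et al. (2017), and for sign methods by Jin et al. (2020), Safaryan & Richtárik (2021) and Chen & Wang (2026). We borrow this viewpoint but add no noise, since unimodal symmetric noise is already a uniform dither of random width.

**Unimodal distributions:** the representation by mixtures of uniforms is due to Khintchine (1938), and closure of the symmetric unimodal class under convolution is due to Wintner (1938). We include the short arguments for both. Khintchine's representation is an established route to Gauss-type inequalities (Ion et al., 2022; Klaassen, 2023). Lemma 1 is a finite-signal counterpart of the fact that, for unimodal noise, the sign test has asymptotic efficiency at least $1/3$ relative to the $t$-test (Hodges & Lehmann, 1956).

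## 3 Theory

### 3.1 Assumptions

We use the four assumptions of Bernstein et al. (2019) and follow their numbering of theorems. All proofs are in Appendix A. Let $f:\mathbb R^d\to\mathbb R$ have gradient $g(x)$.

**Assumption 1 (Lower bound).** There is a constant $f^*$ with $f\ge f^*$ everywhere.

**Assumption 2 (Smooth).** There is a non-negative vector $\vec L=(L_1,\dots,L_d)$ such that, for all $x,y$,
$$\big|f(y)-f(x)-g(x)^T(y-x)\big|\le\tfrac12\sum_i L_i(y_i-x_i)^2 .$$

**Assumption 3 (Variance bound).** Each oracle call at $x$ returns an independent copy of a random vector $\tilde g(x)$ with mean $g(x)$. Its components satisfy $\operatorname{Var}[\tilde g(x)_i]\le\sigma_i^2$, for a non-negative vector $\vec\sigma=(\sigma_1,\dots,\sigma_d)$.

**Assumption 4 (Unimodal, symmetric noise).** For every $x$ and $i$, the law of $\tilde g(x)_i$ is unimodal and symmetric about its mean.

As usual, Assumption 4 means that, apart from a possible atom at the mean, the law has a density that is a non-increasing function of the distance from the mean. Different components need not be independent.

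Write $g_k=g(x_k)$ and $\Delta=f(x_0)-f^*$. Both theorems use the learning rate
$$\eta=\sqrt{\frac{\Delta}{\|\vec L\|_1K}},\tag{1}$$
which presupposes $\|\vec L\|_1>0$. If $\Delta=0$, the iterates stay at a minimiser and both theorems are trivial, so we take $\Delta>0$.

### 3.2 Mini-Batch Convergence of signSGD

We begin with one honest worker. The fault tolerance theorem does not depend on this result.

> **Theorem 1** (Bernstein et al., 2019). Under Assumptions 1–4, run Algorithm 1 with $M=n=1$ and learning rate (1). Let $H_k=\{i:|g_{k,i}|>2\sigma_i/\sqrt3\}$, and let $N=K$ count the oracle calls. Then, reading $0/0$ as $0$,
> $$\frac1K\sum_{k=0}^{K-1}\mathbb E\Bigg[\sum_{i\in H_k}|g_{k,i}|+\sum_{i\notin H_k}\frac{g_{k,i}^2}{\sigma_i}\Bigg]\le3\sqrt{\frac{\|\vec L\|_1\Delta}{N}} .$$

### 3.3 The Variance of a Sign Bit

The sign of a stochastic gradient is usually regarded as a biased estimate. Under Assumption 4, the bias in each component is only a positive scale factor, and removing it costs little.

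> **Lemma 1.** Let $X$ be the average of $n$ independent copies of a unimodal symmetric random variable with mean $g\ne0$ and variance at most $\sigma^2$. There is a constant $w>0$, depending only on the law of $X$, such that
> $$\mathbb E[w\operatorname{sign}(X)]=g,\qquad \operatorname{Var}[w\operatorname{sign}(X)]\le\frac{3\sigma^2}{n}.$$

For intuition, let $X$ be uniform on $[g-r,g+r]$ with $r\ge|g|$. Then $\mathbb E\operatorname{sign}(X)=g/r$, so $w=r$, and the rescaled bit has variance $r^2-g^2=3\operatorname{Var}[X]-g^2$. Letting $g\to0$ shows that the factor 3 is optimal. In general the width is random, and $w$ is a harmonic mean.

The algorithm never needs to know $w$. All workers sample from the same law, so they share the same $w$, and multiplying a tally by a positive number does not change its sign.

### 3.4 Robustness of Convergence

**Definition 1 (Blind multiplicative adversary).** Such a worker replaces its estimate $\tilde g_k^{(m)}$, before the sign is taken, by the component-wise product with a vector $v_k^{(m)}$. The vector is arbitrary, but must be fixed before $\tilde g_k^{(m)}$ is revealed.

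Precisely, give honest workers the all-ones multiplier, and number the workers in the order in which their estimates are revealed. Given the earlier iterations, $\tilde g_k^{(m)}$ is independent of the multipliers of workers $1,\dots,m$ and the estimates of workers $1,\dots,m-1$, taken jointly. This covers multipliers chosen at the start of the iteration, including rescaling, sign randomisation and inversion. It also lets adversaries share randomness and react to earlier votes.

> **Theorem 2** (Bernstein et al., 2019, with 3 in place of 4). Under Assumptions 1–4, run Algorithm 1 with learning rate (1) and mini-batch size $n=K$. Suppose a fraction $\alpha<\frac12$ of the $M$ workers are blind multiplicative adversaries. Let $N=K^2$ count the oracle calls of each worker. Then
> $$\Bigg[\frac1K\sum_{k=0}^{K-1}\mathbb E\|g_k\|_1\Bigg]^2\le\frac{3}{\sqrt N}\Bigg[\frac1{1-2\alpha}\frac{\|\vec\sigma\|_1}{\sqrt M}+\sqrt{\|\vec L\|_1\Delta}\Bigg]^2 .$$

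After rescaling, each vote is the true gradient plus centred noise, multiplied by $-1$, $0$ or $1$. The tally therefore contains at least $(1-2\alpha)M$ copies of the gradient, while its noise grows only like $\sqrt M$. The ratio of these quantities is the factor in **D3**.

**Remark 1:** the proof works for any rule the server uses to break ties. It also works if Assumption 4 is imposed only on the mini-batch average.

**Remark 2:** the smaller constant is incidental. The original argument also yields it if its estimates are not rounded.

## 4 Discussion and Conclusion

The table shows what takes the place of each step in the original proof of Theorem 2.

| Original proof | Present proof |
|---|---|
| Gauss' inequality (quoted), a two-case bound on sign errors, and a calculation in each case | Slicing into uniforms, then harmonic mean $\le$ root mean square |
| Stochastic comparison showing that inversion is the worst attack | The signs of the multipliers sum to at least $(1-2\alpha)M$ |
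| Two binomials, Cantelli's inequality and its relaxation | A sum of orthogonal errors and the pointwise inequality (5) |
| Descent and telescoping | Retained |

Gauss' inequality is sharp at every signal-to-noise ratio, which is more than fault tolerance requires. A variance bound suffices, and it is easier to prove directly.

Like the original, Theorem 2 uses a growing batch size and requires blindness. An adversary who sees its own sample can give its error term a non-zero mean, and our argument then no longer applies.

## Appendix A: Proofs

The complete proof of Theorem 2 consists of A.1, A.2 and A.4. The iterates take finitely many values, so all expectations along the trajectory are finite.

### A.1 Variance of the Rescaled Sign

*Proof of Lemma 1.* A unimodal symmetric law is a mixture of uniform laws on intervals centred at its mean. To see this, pick a uniform point under the graph of the density and condition on its height. An atom at the mean corresponds to an interval of length zero.

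The sum of two independent centred uniforms has a symmetric trapezoidal law, possibly degenerate. By mixing, independent sums of unimodal symmetric variables are again unimodal and symmetric. In particular, $X$ is unimodal and symmetric.

We may therefore take $X$ to be uniform on $[g-R,g+R]$ given a random $R\ge0$. Then $\mathbb E R^2=3\operatorname{Var}[X]\le3\sigma^2/n$. The average of the sign over this interval is $g/R$ if $R>|g|$, and $g/|g|$ otherwise. That is,
$$\mathbb E[\operatorname{sign}(X)\mid R]=\frac gW,\qquad W:=\max(|g|,R).\tag{2}$$

Let $w=1/\mathbb E[1/W]$ be the harmonic mean of $W$, so that $\mathbb E[w\operatorname{sign}(X)]=g$. Jensen's inequality gives $w\le\mathbb EW\le\sqrt{\mathbb EW^2}$. Since $W^2\le g^2+R^2$,
$$\operatorname{Var}[w\operatorname{sign}(X)]\le w^2-g^2\le\mathbb EW^2-g^2\le\mathbb ER^2\le\frac{3\sigma^2}{n}.\qquad\blacksquare$$

### A.2 The Descent Inequality

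Each component moves by at most $\eta$ per step, so Assumption 2 gives
$$\eta\,g_k^T\operatorname{sign}(V_k)\le f(x_k)-f(x_{k+1})+\tfrac12\eta^2\|\vec L\|_1 .$$
Sum over $k$, use $f(x_K)\ge f^*$, divide by $\eta K$ and substitute (1):
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\big[g_k^T\operatorname{sign}(V_k)\big]\le\frac{\Delta}{\eta K}+\frac{\eta\|\vec L\|_1}{2}=\frac32\sqrt{\frac{\|\vec L\|_1\Delta}{K}} .\tag{3}$$

### A.3 Mini-Batch Convergence

*Proof of Theorem 1.* Condition on $x_k$ and fix a component $i$ with $g=g_{k,i}\ne0$. Components with $g_{k,i}=0$ contribute nothing. Let $X$ be the worker's estimate of $g$, and put $b=\max(\frac32|g|,\sqrt3\sigma_i)$.

We bound $1/W$ in (2) from below by a parabola in $R$, a standard device for Gauss-type inequalities. With $t=R/b$,
$$\frac1W\ge\frac{3-t^2}{2b}.$$
Indeed, the right side is at most $3/(2b)\le1/|g|$. For $R>0$ it is also at most $1/R$, because $2-t(3-t^2)=(t-1)^2(t+2)\ge0$.

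Since $\mathbb Et^2\le3\sigma_i^2/b^2\le1$, taking expectations gives
$$\mathbb E[g\operatorname{sign}(X)]=g^2\,\mathbb E[1/W]\ge g^2/b .$$
For $i\in H_k$, the last quantity is $\frac23|g|\ge|g|/\sqrt3$. For $i\notin H_k$, it is $g^2/(\sqrt3\sigma_i)$. Hence the bracket in Theorem 1 is at most $\sqrt3\,\mathbb E[g_k^T\operatorname{sign}(V_k)\mid x_k]$. Now apply (3), with $N=K$ and $\frac{3\sqrt3}{2}<3$. $\blacksquare$

### A.4 Robustness of Majority Vote

*Proof of Theorem 2.* Fix an iteration $k$ and a component $i$, and condition on the earlier iterations. Write $g=g_{k,i}$ and $V=V_{k,i}$. We claim that
$$\mathbb E[g\operatorname{sign}(V)]\ge|g|-\frac{\sqrt3\,\sigma_i}{(1-2\alpha)\sqrt{Mn}} .\tag{$\star$}$$
This is trivial for $g=0$. Negating $g$ and all the estimates leaves both sides unchanged, so assume $g>0$.

Let $X_m$ be worker $m$'s estimate of $g$, and let $c_m\in\{-1,0,1\}$ be the sign of its multiplier in this component. Honest workers have $c_m=1$, so
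$$V=\sum_mc_m\operatorname{sign}(X_m),\qquad\sum_mc_m\ge D:=(1-2\alpha)M>0 .$$
Take $w$ from Lemma 1, and set
$$e_m=w\operatorname{sign}(X_m)-g,\qquad Z=\frac1D\sum_mc_me_m .$$

By Lemma 1, $e_m$ has mean zero and variance at most $3\sigma_i^2/n$. By blindness, it is independent of $(c_1,\dots,c_m,e_1,\dots,e_{m-1})$. The terms $c_me_m$ are therefore centred and orthogonal, which gives
$$\mathbb EZ=0,\qquad\mathbb EZ^2\le\frac{3M\sigma_i^2}{nD^2}=\frac{3\sigma_i^2}{(1-2\alpha)^2Mn}.\tag{4}$$

Moreover, $wV=g\sum_mc_m+DZ\ge D(g+Z)$. It follows that, for every outcome,
$$g\operatorname{sign}(V)\ge g+Z-|Z| .\tag{5}$$
Indeed, if $V>0$, the left side is $g$ and the right side is at most $g$. If $V\le0$, then $Z\le-g$, so the right side is $g+2Z\le-g$.

Take expectations in (5), and use (4) with $\mathbb E|Z|\le\sqrt{\mathbb EZ^2}$. This proves $(\star)$.

Finally, sum $(\star)$ over $i$, take total expectations, average over $k$ and apply (3):
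$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|g_k\|_1\le\frac{\sqrt3\,\|\vec\sigma\|_1}{(1-2\alpha)\sqrt{Mn}}+\frac32\sqrt{\frac{\|\vec L\|_1\Delta}{K}} .$$
Substituting $n=K=\sqrt N$, using $\frac32\le\sqrt3$ and squaring gives the theorem. $\blacksquare$
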